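\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\scp}[2]{\langle #1, #2 \rangle}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\ol}{\overline}
\newcommand{\Tan}{\mathcal{T}}
\newcommand{\Nor}{\mathcal{N}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{cond}[thm]{Condition}

\title{A linearization principle for input-to-state stability w.r.t.~attractors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\small{\noindent
We characterize local input-to-state stability with linear gain w.r.t.~a compact invariant set, which need not be smooth. The systems are additively disturbed, act on a Hilbert space, induce a flow on the set and have a compact injective linearization along it. A linear gain exists if and only if all Oseledets directions with nonnegative exponent are tangent to the set in Clarke's sense. In that case we determine the optimal local decay rate and the optimal small-signal gain. For dissipative scalar reaction-diffusion equations in any space dimension, tangency has to be tested only at the equilibria, and the resulting stability is global. We also show that, under a bound on the dimension of the set, a linear gain forces a uniform splitting of the linearization.}
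\end{abstract}

\section{Introduction}

Our model problem is the reaction-diffusion equation
\begin{align} \label{eq:rd}
\begin{split}
\partial_t y(t,\zeta) &= \Delta y(t,\zeta) + g(y(t,\zeta)) + u(t,\zeta) \qquad (\zeta \in \Omega) \\
y(t,\zeta) &= 0 \qquad (\zeta \in \partial \Omega)
\end{split}
\end{align}
on a smooth bounded domain $\Omega \subset \R^d$. The nonlinearity $g$ is dissipative (Condition~\ref{cond:g}), the state space is $X = L^2(\Omega)$, and $u$ lies in $\mathcal{U} := L^{\infty}([0,\infty),X)$. For $u = 0$ there is a global attractor $\Theta$. Dashkovskiy, Kapustyan and Schmid~\cite{DKS} considered disturbances $h(\zeta)u(t)$ with a fixed profile $h$ and proved local input-to-state stability w.r.t.~$\Theta$: there are $\beta \in \mathcal{KL}$, $\gamma \in \mathcal{K}$ and $r > 0$ such that the solution $S_u(t,x)$ starting at $x$ satisfies
\begin{align} \label{eq:liss}
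\norm{S_u(t,x)}_{\Theta} \le \beta(\norm{x}_{\Theta},t) + \gamma(\norm{u}_{\infty})
\qquad (t \ge 0, \ \norm{x}_{\Theta} \le r, \ \norm{u}_{\infty} \le r).
\end{align}
Here $\norm{x}_{\Theta} := \dist(x,\Theta)$. Their gain $\gamma$, like the asymptotic gain of~\cite{SKD}, depends on the unknown rate at which $\Theta$ attracts. So~\eqref{eq:liss} does not say how far a disturbance of a given size can push the state. We say that a system \emph{has linear gain} if~\eqref{eq:liss} holds with a linear function $\gamma$ for all small $u \in \mathcal{U}$. When $\Theta$ is a single equilibrium, linearization decides whether this is the case and yields the best constants.
\smallskip

We show that linearization does the same for attractors, whatever their regularity and whatever the dynamics on them. Call $v \in X$ \emph{tangent} to $\Theta$ at $a \in \Theta$, and write $v \in \Tan(a)$, if
\begin{align} \label{eq:tangent}
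\norm{b + \tau v}_{\Theta} = o(|\tau|) \qquad \text{as } \tau \to 0 \text{ in } \R \text{ and } b \to a \text{ in } \Theta.
\end{align}
Thus $\Tan(a)$ is the largest subspace of Clarke's tangent cone. We work with systems on a Hilbert space that induce a flow on a compact set $\Theta$ and have a compact injective linearization along it (Condition~\ref{cond:sys}). Besides~\eqref{eq:rd}, this covers ordinary differential equations and the two-dimensional Navier--Stokes equations. The results are as follows.
\begin{itemize}
\item[(i)] The system has linear gain if and only if, for every ergodic measure on $\Theta$, the Oseledets spaces with nonnegative exponents are tangent to $\Theta$ almost everywhere. In that case $\Theta$ is exponentially stable, and the optimal small-signal gain is
\begin{align*}
\sup \int_0^{\infty} \norm{\psi(t)} \d t,
\end{align*}
where $\psi$ runs through the solutions of the adjoint linearized equation that start at a unit normal of $\Theta$. The optimal decay rate is the uniform decay rate of these solutions (Theorems~\ref{thm:principle} and~\ref{thm:ergodic}).
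\item[(ii)] Equation~\eqref{eq:rd}, under the assumptions of~\cite{DKS}, has linear gain if and only if at every equilibrium $e$ the eigenfunctions of $\Delta + g'(e)$ with nonnegative eigenvalue lie in $\Tan(e)$. If they do, the equation is globally exponentially input-to-state stable. If they do not, then no profile $h$ outside a certain closed hyperplane admits a linear gain (Theorem~\ref{thm:rd}).
\item[(iii)] A linear gain constrains the dynamics inside $\Theta$. Suppose that the system has linear gain and that $\Theta$ has Hausdorff dimension less than $k+1$. Then the linearization splits uniformly over every compact invariant subset all of whose ergodic measures have at least $k$ nonnegative exponents (Theorem~\ref{thm:rigid}). If the velocity on a compact invariant subset is continuous and nonzero and all its ergodic measures have at least $k-1$ positive exponents, the subset is uniformly hyperbolic (Corollary~\ref{cor:hyp}).
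\end{itemize}

It matters that the base point $b$ varies in~\eqref{eq:tangent}. The planar system
\begin{align*}
\dot{x}_1 = x_1 - x_1^3, \qquad \dot{x}_2 = (2x_1^2-1)x_2 - x_2^3
\end{align*}
has only hyperbolic equilibria, and its attractor is $([-1,1] \times \{0\}) \cup (\{\pm 1\} \times [-1,1])$, a letter H. The unstable direction of the saddle $(1,0)$ points into the attractor. But it is normal to the crossbar, so it is not tangent in the sense of~\eqref{eq:tangent}, and there is no linear gain.
\smallskip

The linearization principles known to us concern equilibria~\cite{DM} or smooth invariant manifolds. For the latter, see the normal Lyapunov exponents of Ashwin, Buescu and Stewart~\cite{ABS} and the transverse exponential stability of~\cite{AJP}. These are the closest precursors of~(i). For attractors of partial differential equations, the quantitative results we know give sufficient conditions. Attractors of gradient systems with hyperbolic equilibria attract exponentially, which leads to H\"older estimates~\cite{BV}, \cite{Ze}. Kostin~\cite{Ko} estimated the rate of attraction for the non-hyperbolic Chafee--Infante problem. For Morse--Smale systems, Lipschitz shadowing near the attractor is proved in~\cite[Section~3.4]{Pi} by means of an inertial manifold, and H\"older shadowing is proved in~\cite{ACT} without one. Result~(iii) is in the spirit of the theorem that Lipschitz shadowing implies structural stability~\cite{PPT}. Its stability hypothesis, however, only asks disturbed solutions to stay near the set $\Theta$, and not near individual orbits. Our tools are normal cones from nonsmooth analysis~\cite{CLSW}, \cite{AF} and two ergodic theorems, which are stated in Section~\ref{sect:prelim}.
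\smallskip

We write $\R_0^+ := [0,\infty)$, and $\norm{\cdot}$, $\scp{\cdot}{\cdot}$ for the norm and scalar product of $X$. The class $\mathcal{K}$ consists of the continuous strictly increasing functions on $\R_0^+$ that vanish at $0$. The class $\mathcal{KL}$ consists of the continuous functions that are of class $\mathcal{K}$ in the first variable and decrease to $0$ in the second. Hausdorff dimension is denoted by $\dim_H$. Constants $C$ may change from line to line.

\section{Some preliminaries} \label{sect:prelim}

We first fix the class of systems.

\begin{cond} \label{cond:sys}
\begin{itemize}
\item[(i)] $X$ is a separable real Hilbert space and $\mathcal{U} = L^{\infty}(\R_0^+,X)$. The maps $S_u: \R_0^+ \times X \to X$, $u \in \mathcal{U}$, satisfy $S_u(0,x) = x$ and $S_u(t+s,x) = S_{u(\cdot+s)}(t,S_u(s,x))$. The set $\Theta \subset X$ is nonempty and compact, and it carries a continuous flow $\R \times \Theta \ni (t,a) \mapsto a_t \in \Theta$ with $a_t = S_0(t,a)$ for $t \ge 0$.
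\item[(ii)] For every $T > 0$ there are $C, r > 0$ such that
\begin{align} \label{eq:lip}
\norm{S_u(t,x) - S_{u'}(t,x')} \le C \big( \norm{x-x'} + \norm{u-u'}_{L^{\infty}(0,t)} \big)
\end{align}
whenever $t \le T$ and $\norm{x}_{\Theta}, \norm{x'}_{\Theta}, \norm{u}_{\infty}, \norm{u'}_{\infty} \le r$.
\item[(iii)] There are bounded linear operators $\Phi(t,a)$ on $X$, strongly continuous in $(t,a) \in \R_0^+ \times \Theta$ and norm continuous in $a$, with $\Phi(0,a) = I$ and $\Phi(t+s,a) = \Phi(t,a_s)\Phi(s,a)$. For every $T > 0$ one has, uniformly in $a \in \Theta$,
\begin{align} \label{eq:expansion}
S_u(T,a+v) = a_T + \Phi(T,a)v + \int_0^T \Phi(T-s,a_s)u(s) \d s + o(\norm{v} + \norm{u}_{\infty}).
\end{align}
\item[(iv)] $\Phi(t,a)$ is compact and injective for $t > 0$.
\end{itemize}
\end{cond}

We do not assume that $\Theta$ is stable or attractive. The condition holds for any compact invariant set of an equation $\dot{x} = f(x) + u$ with $f \in C^1(\R^n,\R^n)$, after $f$ is cut off away from $\Theta$. For~\eqref{eq:rd} it is verified in Lemma~\ref{lm:rd}. For the global attractor of the two-dimensional Navier--Stokes equations in a smooth bounded domain, it follows from the classical energy, smoothing and backward uniqueness estimates~\cite{Te}. There the remainder in~\eqref{eq:expansion} is quadratic: it solves the linearized equation with a force that is bounded in $L^2(H^{-1})$ by $C\norm{w}_{L^{\infty}(L^2)}\norm{w}_{L^2(H^1)}$, where $w(t) = S_u(t,a+v) - a_t$.
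\smallskip

Condition~\ref{cond:sys} is assumed for the rest of this section. The adjoint linearization runs backward along the orbits of $\Theta$:
\begin{align*}
\Psi(t,a) := \Phi(t,a_{-t})^*, \qquad \Psi(t+s,a) = \Psi(s,a_{-t})\Psi(t,a).
\end{align*}
By the uniform boundedness principle, $\Phi$ and $\Psi$ are bounded on $[0,T] \times \Theta$ for every $T$. A vector $\nu$ is a (Fr\'echet) \emph{normal} at $a \in \Theta$ if $\scp{\nu}{b-a} \le o(\norm{b-a})$ as $b \to a$ in $\Theta$. Let $\Nor$ be the set of all pairs $(a,\nu)$ such that $\nu$ is a normal at $a$ and $\norm{\nu} \le 1$. Parts~(i) and~(ii) of the next lemma are standard~\cite{CLSW}.

\begin{lm} \label{lm:normals}
\begin{itemize}
\item[(i)] If $(a,\nu) \in \Nor$, then $\norm{a+w}_{\Theta} \ge \scp{\nu}{w} - o(\norm{w})$ as $w \to 0$.
\item[(ii)] For all $a \in \Theta$ and $w \in X$,
\begin{align*}
\norm{a+w}_{\Theta} \le \sup \big\{ \scp{\nu}{w} : (b,\nu) \in \Nor, \ \norm{b-a} \le 2\norm{w} \big\}.
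\end{align*}
\item[(iii)] If $\nu$ is a normal at $a$, then $\Psi(t,a)\nu$ is a normal at $a_{-t}$.
\end{itemize}
\end{lm}

\begin{proof}
(i) Let $b \in \Theta$ be nearest to $a+w$. Then $\norm{b-a} \le 2\norm{w}$ and $\norm{a+w-b} \ge \scp{\nu}{w} - \scp{\nu}{b-a}$.

(ii) The function $\delta(\theta) := \norm{a+\theta w}_{\Theta}$ is Lipschitz continuous with $\delta(0) = 0$. Let it be differentiable at $\theta \in (0,1)$. If $\delta(\theta) = 0$, then $\delta'(\theta) = 0$. Otherwise let $b \in \Theta$ be nearest to $x := a+\theta w$, so that $\norm{b-a} \le 2\norm{w}$. Since $2\scp{x-b}{b'-b} \le \norm{b'-b}^2$ for all $b' \in \Theta$, the vector $\nu := (x-b)/\norm{x-b}$ is a normal at $b$. Moreover $\delta(\theta') \le \norm{a+\theta'w-b}$, with equality at $\theta' = \theta$. Hence $\delta'(\theta) = \scp{\nu}{w}$. Integration over $\theta$ gives the claim.

(iii) As $b \to a_{-t}$ in $\Theta$, \eqref{eq:expansion} gives $\scp{\Psi(t,a)\nu}{b-a_{-t}} = \scp{\nu}{b_t-a} + o(\norm{b-a_{-t}})$ and $\norm{b_t-a} = O(\norm{b-a_{-t}})$.
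\end{proof}

By part~(iii), the locally bounded function
\begin{align*}
m(t) := \sup_{(a,\nu) \in \Nor} \norm{\Psi(t,a)\nu}
\end{align*}
is submultiplicative. We define the \emph{normal exponent} $\Lambda$ and, for a bounded operator $B$ from a separable Hilbert space $U$ to $X$, the \emph{normal gain} $G(B)$:
\begin{align} \label{eq:Lambda-G}
\Lambda := \lim_{t \to \infty} \frac{\log m(t)}{t} \in [-\infty,\infty),
\qquad
G(B) := \sup_{(a,\nu) \in \Nor} \int_0^{\infty} \norm{B^*\Psi(t,a)\nu}_U \d t.
\end{align}
Clearly $G(B) < \infty$ if $\Lambda < 0$.

Give the closed unit ball of $X$ its weak topology, in which it is compact and metrizable. Let $\ol{\Nor}$ be the closure of $\Nor$ in the product of $\Theta$ with this ball, and put
\begin{align*}
N(a) := \{ \nu : (a,\nu) \in \ol{\Nor} \}, \qquad |v|_a := \max_{\nu \in N(a)} |\scp{\nu}{v}|.
\end{align*}
Then $|\cdot|_a \le \norm{\cdot}$ is a seminorm. Since $\ol{\Nor}$ is compact, $(a,v) \mapsto |v|_a$ is upper semicontinuous.

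\begin{lm} \label{lm:seminorm}
Let $a \in \Theta$ and $t > 0$.
\begin{itemize}
\item[(i)] $\Tan(a) = \{ v : |v|_a = 0 \} = N(a)^{\perp}$.
\item[(ii)] The map $(b,\nu) \mapsto \Psi(t,b)\nu$ is continuous from $\ol{\Nor}$ to $X$ with its norm. For $\nu \in N(a)$ we have $\Psi(t,a)\nu = \norm{\Psi(t,a)\nu} \, \nu'$ with some $\nu' \in N(a_{-t})$. Consequently,
\begin{align} \label{eq:contraction}
|\Phi(t,a)v|_{a_t} \le m(t) \, |v|_a \qquad (v \in X).
\end{align}
\end{itemize}
\end{lm}

\begin{proof}
Consider the upper limit of $\norm{b+\tau v}_{\Theta}/|\tau|$ as $\tau \to 0$ and $b \to a$. It is at least $|v|_a$ by Lemma~\ref{lm:normals}(i), applied at pairs in $\Nor$ that approach a maximizing $(a,\nu)$. It is at most $|v|_a$ by Lemma~\ref{lm:normals}(ii) and upper semicontinuity. This proves~(i).

The continuity in~(ii) holds because $\Psi(t,b)$ is compact and norm continuous in $b$. The representation of $\Psi(t,a)\nu$ holds on $\Nor$ by Lemma~\ref{lm:normals}(iii). It extends to $\ol{\Nor}$ by continuity and compactness, and so does the bound $\norm{\Psi(t,a)\nu} \le m(t)$. Finally, \eqref{eq:contraction} follows from $\scp{\nu}{\Phi(t,a)v} = \scp{\Psi(t,a_t)\nu}{v}$.
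\end{proof}

The next lemma is an open mapping theorem of Graves type; compare~\cite{AF}.

\begin{lm} \label{lm:open}
Let $E \subset X$ be a finite-dimensional subspace with orthogonal projection $P$. If $|v|_a < 1$ for all unit vectors $v \in E$, then $P\Theta$ is a neighborhood of $Pa$ in $E$. In particular, $\dim_H \Theta \ge \dim E$.
\end{lm}

\begin{proof}
By upper semicontinuity there is $q < 1$ with $|v|_b \le q\norm{v}$ for $v \in E$ and $b \in \Theta$ near $a$. Lemma~\ref{lm:normals}(ii) then gives $\norm{b+v}_{\Theta} \le q\norm{v}$ for $b \in \Theta$ near $a$ and small $v \in E$. Let $z \in E$ be close to $Pa$. Put $b^0 := a$ and $v^n := z - Pb^n$, and let $b^{n+1} \in \Theta$ be nearest to $b^n + v^n$. Then
\begin{align*}
\norm{v^{n+1}} = \norm{P(b^n+v^n-b^{n+1})} \le q\norm{v^n}, \qquad \norm{b^{n+1}-b^n} \le 2\norm{v^n}.
\end{align*}
So the $b^n$ stay near $a$ and converge to a point $b \in \Theta$ with $Pb = z$.
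\end{proof}

An \emph{ergodic measure} on $\Theta$ will mean an ergodic invariant probability measure of the time-one map $a \mapsto a_1$. We use two known theorems.
\begin{itemize}
\item[(E1)] \emph{The semi-uniform subadditive ergodic theorem} (\cite{Sch}; for this version see~\cite[Appendix~A]{Mo}). Let $\pi$ be a continuous self-map of a compact metric space. Let $f_n$ be upper semicontinuous functions with values in $[-\infty,\infty)$ such that $f_{n+j} \le f_n + f_j \circ \pi^n$. Then $\pi$ has an ergodic measure for which $f_n/n$ converges almost everywhere to $\lim_n (\max f_n)/n$.
\item[(E2)] \emph{The multiplicative ergodic theorem for compact injective cocycles}~\cite{Ma}, \cite{LL}. Let $\mu$ be an ergodic measure on $\Theta$ and $\sigma \in \R$. For $\mu$-almost every $a$, the sum $E_{\sigma}(a)$ of the Oseledets spaces with exponent $\ge \sigma$ is finite-dimensional, and $\Phi(1,a)E_{\sigma}(a) = E_{\sigma}(a_1)$. Each nonzero $v \in E_{\sigma}(a)$ can be written as $v = \Phi(n,a_{-n})v_{-n}$, and
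\begin{align*}
\lim_{n \to \infty} \tfrac1n \log \norm{\Phi(n,a)v} \ge \sigma, \qquad \lim_{n \to \infty} \tfrac1n \log \norm{v_{-n}} \le -\sigma.
\end{align*}
Also, $E_{\sigma}(a)$ is the kernel of a bounded projection $Q_{\sigma}(a)$ such that
\begin{align*}
\limsup_{n \to \infty} \tfrac1n \log \norm{\Phi(n,a)Q_{\sigma}(a)} < \sigma.
\end{align*}
\end{itemize}
Exponents are always counted with multiplicity.

\section{A linearization principle}

We first show that $\Lambda$ and $G(B)$ are the optimal local constants. Given an input operator $B$, the disturbances are of the form $Bu$ with $u \in L^{\infty}(\R_0^+,U)$. A \emph{gain for $B$} is a function $\gamma \in \mathcal{K}$ such that~\eqref{eq:liss} holds, for some $\beta$ and $r$, with $S_{Bu}$ in place of $S_u$.

\begin{thm} \label{thm:principle}
Under Condition~\ref{cond:sys}(i)--(iii), the following are equivalent.
\begin{itemize}
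\item[(a)] The system has linear gain w.r.t.~$\Theta$.
\item[(b)] There are $M, \omega, r > 0$ with $\norm{S_0(t,x)}_{\Theta} \le M\e^{-\omega t}\norm{x}_{\Theta}$ for $t \ge 0$ and $\norm{x}_{\Theta} \le r$.
\item[(c)] $\Lambda < 0$.
\end{itemize}
If they hold, then for every input operator $B$, every $\omega \in (0,-\Lambda)$ and every $\Gamma > G(B)$ there are $M, r > 0$ such that
\begin{align} \label{eq:sharp}
\norm{S_{Bu}(t,x)}_{\Theta} \le M\e^{-\omega t}\norm{x}_{\Theta} + \Gamma\norm{u}_{\infty}
\qquad (t \ge 0, \ \norm{x}_{\Theta} \le r, \ \norm{u}_{\infty} \le r).
\end{align}
Both thresholds are optimal. Every rate in~(b) satisfies $\omega \le -\Lambda$. Whatever the sign of $\Lambda$, every gain $\gamma$ for $B$ satisfies
\begin{align} \label{eq:lower}
\liminf_{\tau \to 0+} \gamma(\tau)/\tau \ge G(B).
\end{align}
\end{thm}

\begin{proof}
For $a \in \Theta$ and $T > 0$, the expansion~\eqref{eq:expansion} at $a_{-T}$ reads
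\begin{align*}
S_{Bu}(T,a_{-T}+v) = a + w + o(\norm{v}+\norm{u}_{\infty}),
\end{align*}
where $w$ is linear in $(v,u)$ and is given by
\begin{align} \label{eq:duality}
\scp{\nu}{w} = \scp{\Psi(T,a)\nu}{v} + \int_0^T \scp{B^*\Psi(t,a)\nu}{u(T-t)}_U \d t \qquad (\nu \in X).
\end{align}

\emph{Step 1: the lower bounds.} Let $(a,\nu) \in \Nor$. By Lemma~\ref{lm:normals}(i),
\begin{align*}
\liminf_{\tau \to 0+} \frac{1}{\tau} \norm{S_{\tau Bu}(T,a_{-T}+\tau v)}_{\Theta} \ge \scp{\nu}{w}.
\end{align*}
Take $u = 0$ and maximize over $\norm{v} \le 1$. Then~(b) gives $m(T) \le M\e^{-\omega T}$, so (b) implies~(c) and $\omega \le -\Lambda$. Next take $v = 0$ and maximize over $\norm{u}_{\infty} \le 1$. This shows that the left side of~\eqref{eq:lower} is at least $\int_0^T \norm{B^*\Psi(t,a)\nu}_U \d t$, which proves~\eqref{eq:lower}.
\smallskip

\emph{Step 2: (a) implies (c).} We argue as in Datko's theorem. By~(a) and~\eqref{eq:lower}, $G(I) \le \Gamma$ for some $\Gamma \in (0,\infty)$. For $(a,\nu) \in \Nor$ put $\psi(t) := \Psi(t,a)\nu$ and $J(t) := \int_t^{\infty} \norm{\psi(s)} \d s$. Since $\psi(t)$ is a normal at $a_{-t}$, we have $J(t) \le \Gamma\norm{\psi(t)} = -\Gamma J'(t)$ almost everywhere. Hence $J(t) \le \Gamma\e^{-t/\Gamma}$. As $\Psi$ is bounded on $[0,1] \times \Theta$, we also have $\norm{\psi(t+1)} \le CJ(t)$. Thus $\Lambda \le -1/\Gamma$.
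\smallskip

\emph{Step 3: an estimate at one time.} Assume~(c) and let $B, \omega, \Gamma$ be given. Fix $G' \in (G(B),\Gamma)$. Choose $T$ so large that $q := \e^{-\omega T}$ satisfies $m(T) < q$ and $G'/(1-q) \le \Gamma$. We claim that
\begin{align} \label{eq:onestep}
\norm{S_{Bu}(T,x)}_{\Theta} \le q\norm{x}_{\Theta} + G'\norm{u}_{\infty}
\end{align}
whenever $\eps := \norm{x}_{\Theta} + \norm{u}_{\infty}$ is small enough.

Write $x = a_{-T} + v$ with $a \in \Theta$ and $\norm{v} = \norm{x}_{\Theta}$. Then $\norm{w} \le C\eps$. Let $(b,\nu) \in \Nor$ with $\norm{b-a} \le 2\norm{w}$. Replacing $a$ by $b$ on the right of~\eqref{eq:duality}, we find
\begin{align*}
\scp{\nu}{w} &\le m(T)\norm{v} + G(B)\norm{u}_{\infty} + C\eps \, \rho(a,b), \\
\rho(a,b) &:= \norm{\Psi(T,a)-\Psi(T,b)} + \int_0^T \norm{\Psi(t,a)-\Psi(t,b)} \d t.
\end{align*}
By dominated convergence, $\rho$ is continuous on the compact set $\Theta \times \Theta$. It vanishes on the diagonal, so the last term is $o(\eps)$ uniformly. Lemma~\ref{lm:normals}(ii) now gives
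\begin{align*}
\norm{S_{Bu}(T,x)}_{\Theta} \le m(T)\norm{x}_{\Theta} + G(B)\norm{u}_{\infty} + o(\eps),
\end{align*}
and~\eqref{eq:onestep} follows.
\smallskip

\emph{Step 4: all times.} Let $s \in [0,T)$ and let $a \in \Theta$ be nearest to $x$. Define $\tilde{u} := 0$ on $[0,T-s)$ and $\tilde{u}(\cdot+T-s) := u$. By~\eqref{eq:lip} and the cocycle property, $S_{Bu}(s,a) = S_{B\tilde{u}}(T,a_{s-T})$. Hence~\eqref{eq:lip} and~\eqref{eq:onestep} give
\begin{align*}
\norm{S_{Bu}(s,x)}_{\Theta} \le C\norm{x}_{\Theta} + G'\norm{u}_{\infty}.
\end{align*}
Applying~\eqref{eq:onestep} $n$ more times, we obtain
\begin{align*}
\norm{S_{Bu}(s+nT,x)}_{\Theta} \le Cq^n\norm{x}_{\Theta} + (1+q+\dots+q^n) \, G'\norm{u}_{\infty}.
\end{align*}
For small $r$, this bound keeps the solution in the range of~\eqref{eq:onestep} at every step. This proves~\eqref{eq:sharp}, which contains~(a) and~(b).
\end{proof}

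The definition of $\Lambda$ involves all normals along all orbits. The next theorem reduces it to the ergodic measures and to the tangent spaces~\eqref{eq:tangent}.

\begin{thm} \label{thm:ergodic}
Assume Condition~\ref{cond:sys} and let $\sigma \in \R$. Then $\Lambda < \sigma$ if and only if, for every ergodic measure $\mu$ on $\Theta$,
\begin{align} \label{eq:test}
E_{\sigma}(a) \subset \Tan(a) \qquad \text{for $\mu$-almost every } a.
\end{align}
In particular, the system has linear gain if and only if this holds with $\sigma = 0$.
\end{thm}

\begin{proof}
Let $\Lambda < \sigma$ and $v \in E_{\sigma}(a)$. By~\eqref{eq:contraction} and (E2), $|v|_a \le m(n)\norm{v_{-n}} \to 0$. So $v \in \Tan(a)$.

Conversely, assume~\eqref{eq:test} for all ergodic measures. We may suppose $\Lambda > -\infty$. Put
\begin{align*}
f_n(a) := \log \max_{\nu \in N(a)} \norm{\Psi(n,a)\nu}.
\end{align*}
By Lemma~\ref{lm:seminorm}(ii) and compactness of $\ol{\Nor}$, these functions are upper semicontinuous, with $\max f_n = \log m(n)$ and $f_{n+j}(a) \le f_n(a) + f_j(a_{-n})$. Apply (E1) to the map $a \mapsto a_{-1}$. It yields an ergodic measure $\mu$ with $f_n/n \to \Lambda$ almost everywhere. By invariance, $f_n(a_n)/n \to \Lambda$ in measure, and hence almost everywhere along a subsequence.

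For almost every $a$ and all $n$, the set $N(a_n)$ is orthogonal to $E_{\sigma}(a_n) = \Phi(n,a)E_{\sigma}(a)$. Therefore
\begin{align*}
\scp{\Psi(n,a_n)\nu}{v} = \scp{\nu}{\Phi(n,a)Q_{\sigma}(a)v} \qquad (\nu \in N(a_n), \ v \in X).
\end{align*}
So $f_n(a_n) \le \log \norm{\Phi(n,a)Q_{\sigma}(a)}$, and (E2) gives $\Lambda < \sigma$.
\end{proof}

\section{A linear-gain result for reaction-diffusion equations}

We now return to~\eqref{eq:rd}, with the assumptions on $\Omega$ and $g$ made in~\cite{DKS}.

\begin{cond} \label{cond:g}
$\Omega \subset \R^d$ is a bounded domain with smooth boundary and $g \in C^1(\R,\R)$. There are $p \ge 2$ and $\alpha_1, \alpha_2, \kappa, \lambda > 0$ such that
\begin{align*}
-\kappa - \alpha_1|s|^p \le g(s)s \le \kappa - \alpha_2|s|^p, \qquad g'(s) \le \lambda \qquad (s \in \R).
\end{align*}
\end{cond}

For $x \in X = L^2(\Omega)$ and $u \in \mathcal{U}$ there is then a unique global weak solution $S_u(\cdot,x)$, and $S_0$ has a global attractor $\Theta$; see~\cite[Section~2]{DKS} and~\cite{Ro}. With $\lambda_1 > 0$ the first Dirichlet eigenvalue, the usual energy estimates give
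\begin{align}
\norm{S_u(t,x)-S_{u'}(t,x')} &\le \e^{\lambda t} \big( \norm{x-x'} + t\norm{u-u'}_{L^{\infty}(0,t)} \big), \label{eq:rd-lip} \\
\norm{S_0(t,x)}_{\Theta} &\le \e^{-\lambda_1 t}\norm{x}_{\Theta} + C_0. \label{eq:rd-diss}
\end{align}
No relation between $p$ and $d$ is assumed, and disturbed solutions may be unbounded functions. So the expansion~\eqref{eq:expansion} needs a proof.

\begin{lm} \label{lm:rd}
Condition~\ref{cond:g} implies Condition~\ref{cond:sys} for the global attractor $\Theta$. Here $\Phi(t,a)$ is the solution operator of $\partial_t z = \Delta z + g'(a_t)z$ with Dirichlet conditions.
\end{lm}

\begin{proof}
Since $g(s)s < 0$ for large $|s|$, the maximum principle shows that $\Theta$ is bounded in $L^{\infty}(\Omega)$. By parabolic regularity it is compact in $C^1(\ol{\Omega})$. So differences of orbits in $\Theta$, like the solutions of the linearized equation, solve heat equations with bounded potentials. For such equations smoothing and backward uniqueness hold~\cite{Te}. This gives the flow on $\Theta$ and the continuity, compactness and injectivity of $\Phi$. Estimate~\eqref{eq:lip} follows from~\eqref{eq:rd-lip}.

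To prove~\eqref{eq:expansion}, put $\eps := \norm{v} + \norm{u}_{\infty} \le 1$ and $w(t) := S_u(t,a+v) - a_t$. Let $z$ solve $\partial_t z = \Delta z + g'(a_t)z + u$ with $z(0) = v$. We must show that $\norm{w(T)-z(T)} = o(\eps)$. Set
\begin{align*}
D := \lambda w^2 - \big( g(a_t+w)-g(a_t) \big)w \ge 0, \qquad R := g(a_t+w) - g(a_t) - g'(a_t)w.
\end{align*}
The energy identity for $w$ and~\eqref{eq:rd-lip} give $\int_0^T \int_{\Omega} (D+w^2) \le C\eps^2$. Where $|w| \le \sqrt{\eps}$, local uniform continuity of $g'$ gives $|R| \le o(1)|w|$. Where $|w| > \sqrt{\eps}$, the inequality $|Rw| \le D + Cw^2$ gives $|R| \le C\eps^{-1/2}(D+w^2)$. Thus $R$ has norm $o(\eps)$ in $L^1((0,T) \times \Omega)$, uniformly in $a$.

The difference $w-z$ solves the linearized equation with force $R$ and zero initial value. We test it with adjoint solutions having bounded terminal data, for which the maximum principle holds. This yields
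\begin{align} \label{eq:L1}
\norm{w(T)-z(T)}_{L^1(\Omega)} \le \e^{\lambda T}\norm{R}_{L^1((0,T) \times \Omega)} = o(\eps).
\end{align}
Now let $\ol{w} \ge 0$ solve $\partial_t \ol{w} = \Delta\ol{w} + \lambda\ol{w} + |u|$ with $\ol{w}(0) = |v|$ and Dirichlet conditions. Testing with $(\pm w - \ol{w})^+$ and using $g' \le \lambda$, we get $|w| \le \ol{w}$. In the same way $|z| \le \ol{w}$. The heat semigroup maps $L^2$ to $H_0^1$ with norm at most $Ct^{-1/2}$, so $\norm{\ol{w}(T)}_{H_0^1} \le C\eps$. By Sobolev's embedding, $w(T)-z(T)$ has norm $O(\eps)$ in $L^s(\Omega)$ for some $s > 2$. Interpolation with~\eqref{eq:L1} completes the proof.
\end{proof}

For an equilibrium $e$ of the undisturbed equation, let $L_e := \Delta + g'(e)$ with Dirichlet conditions. We identify a profile $h \in X$ with the input operator $\R \ni u \mapsto hu$. Then
\begin{align} \label{eq:Gh}
G(h) = \sup_{(a,\nu) \in \Nor} \int_0^{\infty} |\scp{h}{\psi(t)}| \d t,
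\qquad \partial_t\psi = \Delta\psi + g'(a_{-t})\psi, \quad \psi(0) = \nu.
\end{align}

\begin{thm} \label{thm:rd}
Assume Condition~\ref{cond:g} and let $\Theta$ be the global attractor. Then $\Lambda$ is the largest number that, for some equilibrium $e$, is an eigenvalue of $L_e$ with an eigenfunction outside $\Tan(e)$. The following alternative holds.
\begin{itemize}
\item[(a)] If $\Lambda < 0$, there are $M, \omega, \Gamma > 0$ such that
\begin{align} \label{eq:global}
\norm{S_u(t,x)}_{\Theta} \le M\e^{-\omega t}\norm{x}_{\Theta} + \Gamma\norm{u}_{\infty}
\qquad (t \ge 0, \ x \in X, \ u \in \mathcal{U}).
\end{align}
For every profile $h$, the infimum of the slopes of the local linear gains is~\eqref{eq:Gh}.
\item[(b)] If $\Lambda \ge 0$, some $L_e$ has an eigenfunction $\phi$ with the following property. For every profile $h$ with $\scp{h}{\phi} \ne 0$, every gain $\gamma$ satisfies $\gamma(\tau)/\tau \to \infty$ as $\tau \to 0+$.
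\end{itemize}
\end{thm}

\begin{proof}
The energy $\mathcal{E}(a) := \int_{\Omega} \big( \frac12|\nabla a|^2 - \int_0^a g \big)$ is continuous on $\Theta$ and decreases strictly along nonconstant orbits. So the ergodic measures are the Dirac measures at the equilibria. For these, $E_{\sigma}(e)$ is spanned by the eigenfunctions of $L_e$ with eigenvalue $\ge \sigma$.

By Theorem~\ref{thm:ergodic}, all eigenfunctions with eigenvalue $> \Lambda$ are tangent. The smoothing estimate $\norm{a_1-b_1}_{H_0^1} \le C\norm{a-b}$ on $\Theta$ implies $\dim_H\Theta < \infty$~\cite[Section~6]{Ze}. So $\Tan(e)$ is finite-dimensional by Lemma~\ref{lm:open}, and $\Lambda > -\infty$. Theorem~\ref{thm:ergodic} with $\sigma = \Lambda$ now provides an eigenfunction with eigenvalue $\Lambda$ that is not tangent. This proves the first assertion.
\smallskip

(a) For large $T$ we have $\norm{S_0(T,x)}_{\Theta} \le \frac12\norm{x}_{\Theta}$ for all $x \in X$. Indeed, for $\norm{x}_{\Theta} \le r$ this follows from Theorem~\ref{thm:principle}(b), and for $\norm{x}_{\Theta} \ge 4C_0$ from~\eqref{eq:rd-diss}. The remaining points form a bounded set, which is eventually mapped to within $r/2$ of $\Theta$. By~\eqref{eq:rd-lip},
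\begin{align*}
\norm{S_u(T,x)}_{\Theta} \le \tfrac12\norm{x}_{\Theta} + T\e^{\lambda T}\norm{u}_{\infty}.
\end{align*}
Iteration, with~\eqref{eq:rd-lip} for the intermediate times, gives~\eqref{eq:global}. The statement on local gains is part of Theorem~\ref{thm:principle}.
\smallskip

(b) There is an equilibrium $e$ with $E_0(e) \not\subset \Tan(e) = N(e)^{\perp}$. Choose $\nu \in N(e)$ not orthogonal to $E_0(e)$. Let $\sigma \ge 0$ be the largest eigenvalue of $L_e$ in whose eigenspace $\nu$ has a nonzero component, and let $\phi$ be that component. Then
\begin{align*}
\scp{h}{\Psi(t,e)\nu} = \e^{\sigma t} \big( \scp{h}{\phi} + o(1) \big) \qquad (t \to \infty).
\end{align*}
If $\scp{h}{\phi} \ne 0$, this function is not integrable. Approximating $(e,\nu)$ by elements of $\Nor$ and using Fatou's lemma, we get $G(h) = \infty$. Now apply~\eqref{eq:lower}.
\end{proof}

For example, let $g(s) = cs - s^3$, where $c$ is a Dirichlet eigenvalue of $-\Delta$ on $\Omega$. Then case~(b) occurs. Indeed, every equilibrium has energy $-\frac14\int e^4 \le 0$, so $\mathcal{E} \le 0$ on $\Theta$. If $E_0(0) \subset \Tan(0)$, Lemma~\ref{lm:open} would give $a \in \Theta$ whose projection to $E_0(0)$ is a nonzero element of $\ker L_0$. But such a point has $\mathcal{E}(a) \ge \frac14\int a^4 > 0$.
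\smallskip

Case~(a) can be verified without knowing the shape of $\Theta$. Let $X^s(a)$ consist of those $v$ for which $\Phi(t,a)v$ decays exponentially. Let $X^u(a)$ consist of those $v$ that can be written as $v = \Phi(t,a_{-t})v_{-t}$ for all $t \ge 0$, with $\limsup_{t \to \infty} \frac1t\log\norm{v_{-t}} \le 0$. The next result covers Morse--Smale equations. It also allows continua of equilibria, as they arise on rotationally symmetric domains.

\begin{cor} \label{cor:mbs}
Assume Condition~\ref{cond:g}. Suppose that the equilibria form finitely many disjoint compact $C^1$ manifolds without boundary (possibly points) with tangent spaces $\ker L_e$. Suppose also that $X^u(a) + X^s(a) = X$ for all $a \in \Theta$. Then~\eqref{eq:global} holds.
\end{cor}

\begin{proof}
The dimension of $\ker L_e$ is locally constant, so there is $\sigma < 0$ such that no $L_e$ has spectrum in $[2\sigma,0)$. We use the following standard facts on normally hyperbolic manifolds of equilibria~\cite{He}, \cite{BLZ}, which apply in $C_0(\Omega)$, where the semiflow is $C^1$. Every orbit in $\Theta$ converges to an equilibrium in each time direction. Every $a \in \Theta$ lies in the unstable manifold of one of the manifolds of equilibria. This is a $C^1$ manifold contained in $\Theta$, and its tangent space at $a$ is $X^u(a)$. Hence all normals at $a$ are orthogonal to $X^u(a)$.

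By roughness of exponential dichotomies~\cite[Section~7.6]{He}, the cocycle $\e^{-\sigma t}\Phi$ has dichotomies near both ends of each orbit. The unstable spaces near $-\infty$ are the spaces $X^u$, and the stable spaces near $+\infty$ are the spaces $X^s$. Therefore
\begin{align} \label{eq:individual}
\norm{\Psi(t,a)\nu} = o(\e^{\sigma t}) \quad ((a,\nu) \in \Nor),
\qquad
\norm{\Phi(t,a)v} = o(\e^{\sigma t}) \quad (v \in X^s(a)).
\end{align}

To make the first estimate uniform, we use a recentering argument as in~\cite{SS}. Suppose that $\e^{-\sigma t}m(t)$ is unbounded. Then there are $(a^i,\nu^i) \in \Nor$ for which the finite numbers $\sup_t \e^{-\sigma t}\norm{\Psi(t,a^i)\nu^i}$ tend to infinity. Choose times $t_i$ at which half the supremum is exceeded. Then $t_i \to \infty$. Put $b^i := a^i_{-t_i}$ and
\begin{align*}
\psi^i(t) := \frac{\Psi(t_i+t,a^i)\nu^i}{\norm{\Psi(t_i,a^i)\nu^i}},
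\qquad \text{so that} \quad \norm{\psi^i(t)} \le 2\e^{\sigma t} \quad (t \ge -t_i).
\end{align*}
Since $\psi^i(0) = \Psi(1,b^i_1)\psi^i(-1)$, compactness lets us assume that $b^i \to b$ and that $\psi^i(0)$ converges in norm to a unit vector $\nu$. Passing to the limit, we get for $t \ge 0$
\begin{align*}
|\scp{\nu}{v}| \le 2\e^{\sigma t}\norm{v_{-t}} \quad (v \in X^u(b)),
\qquad
|\scp{\nu}{v}| \le 2\e^{-\sigma t}\norm{\Phi(t,b)v} \quad (v \in X^s(b)).
\end{align*}
Both bounds tend to $0$ as $t \to \infty$, the second by~\eqref{eq:individual}. So $\nu$ is orthogonal to $X^u(b) + X^s(b) = X$, a contradiction. Hence $\Lambda \le \sigma < 0$.
\end{proof}

\section{A rigidity result}

A linear gain only says that disturbed solutions stay close to the set $\Theta$. We now show that, when $\Theta$ is thin, this determines the linearized dynamics inside $\Theta$ to a large extent.

\begin{thm} \label{thm:rigid}
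Assume Condition~\ref{cond:sys}. Suppose that the system has linear gain and that $\dim_H\Theta < k+1$ for an integer $k \ge 1$. Let $Z \subset \Theta$ be a nonempty compact invariant set on which every ergodic measure has at least $k$ nonnegative exponents. Then $\dim\Tan(a) = k$ for every $a \in Z$, and there is a continuous invariant splitting $X = \Tan(a) \oplus F(a)$ over $Z$. For all $\eps, \omega \in (0,-\Lambda)$ there is $C$ such that, for $a \in Z$ and $t \ge 0$,
\begin{align}
\norm{\Phi(t,a)v} &\ge C^{-1}\e^{-\eps t}\norm{v} \qquad (v \in \Tan(a)), \label{eq:split-T} \\
\norm{\Phi(t,a)v} &\le C\e^{-\omega t}\norm{v} \qquad (v \in F(a)). \label{eq:split-F}
\end{align}
\end{thm}

\begin{proof}
By Theorem~\ref{thm:principle}, $\Lambda < 0$. Theorem~\ref{thm:ergodic} gives $k$ tangent directions almost everywhere, and the task is to extend them to every point. We use integer times until the end of the proof.
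\smallskip

\emph{Step 1: nearly tangent vectors.} By Lemma~\ref{lm:open} and the bound on the dimension, for every $a \in \Theta$,
\begin{align} \label{eq:thin}
\text{every subspace of dimension $k+1$ contains a unit vector $v$ with } |v|_a = 1.
\end{align}
In particular $\dim\Tan(a) \le k$. Let $\eta \le 1/3$, and let $E$ be a $k$-dimensional subspace with $|\cdot|_a \le \eta\norm{\cdot}$ on $E$. We claim that
\begin{align} \label{eq:near}
\dist(v,E) \le 3\eta \qquad \text{whenever } \norm{v} = 1 \text{ and } |v|_a \le \eta.
\end{align}
Indeed, suppose $\delta := \dist(v,E) > 0$, and let $v'$ be the normalized component of $v$ orthogonal to $E$. Then $|v'|_a \le 2\eta/\delta$. Applying~\eqref{eq:thin} to $E \oplus \R v'$ gives $1 \le \eta + 2\eta/\delta$, and~\eqref{eq:near} follows.

Call $a \in Z$ \emph{regular} if $\dim\Tan(a) = k$ and $\liminf_n \frac1n\log\norm{\Phi(n,a)v} \ge 0$ for all nonzero $v \in \Tan(a)$. By Theorem~\ref{thm:ergodic}, almost every point is regular for every ergodic measure on $Z$. So every $\alpha$- or $\omega$-limit set of the time-one map in $Z$ contains a regular point. If $a$ is regular, so is $a_1$, by~\eqref{eq:contraction} and injectivity.

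By upper semicontinuity, each regular point $a$ has an open neighborhood in $Z$ at whose points $b$ we have $|\cdot|_b \le \frac16\norm{\cdot}$ on $\Tan(a)$. Every forward orbit enters one of these neighborhoods. By compactness, there are a finite union $O$ of them and an integer $\ell$ such that any $\ell$ consecutive points of any orbit in $Z$ meet $O$.
\smallskip

\emph{Step 2: a compact set of directions.} On the pairs $(a,v)$ with $a \in Z$ and $\norm{v} = 1$, define the continuous map
\begin{align*}
\pi(a,v) := \big( a_1, \, \Phi(1,a)v/\norm{\Phi(1,a)v} \big).
\end{align*}
For $0 < \eta \le 1/6$ put
\begin{gather*}
A_{\eta} := \{ (a,v) : a \in O, \ \norm{v} = 1, \ |v|_a \le \eta \}, \\
K_{\eta} := \bigcup_{j=1}^{\ell} \pi^j(A_{\eta}), \qquad K := \bigcap_{\eta} \ol{K_{\eta}},
\end{gather*}
with closures taken in norm. By~\eqref{eq:near}, each vector occurring in $A_{1/6}$ lies within $1/2$ of one of finitely many $k$-dimensional subspaces. So no sequence of these vectors tends weakly to $0$. As $\Phi(n,a)$ is compact, injective and norm continuous in $a$, there are constants $c_n > 0$ with
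\begin{align*}
\norm{\Phi(n,a)v} \ge c_n \qquad ((a,v) \in A_{1/6}, \ n \ge 1).
\end{align*}
It follows that $K_{\eta}$ is relatively compact, and hence that $K$ is compact and nonempty. By~\eqref{eq:contraction} there is also $C_1 \ge 1$ with
\begin{align} \label{eq:K-small}
|v|_a \le C_1\eta \qquad ((a,v) \in K_{\eta}).
\end{align}
Let $\eta$ be small and $(a,v) \in A_{\eta}$. Some $j \in \{1,\dots,\ell\}$ has $a_j \in O$, and then $\pi^j(a,v) \in A_{C_1\eta}$. Thus $\pi^{\ell+1}(a,v) \in K_{C_1\eta}$. This shows
\begin{align} \label{eq:K-inv}
\pi(K_{\eta}) \subset K_{C_1\eta}, \qquad \pi(K) \subset K.
\end{align}
Finally, \eqref{eq:K-small}, upper semicontinuity and~\eqref{eq:near} with $E = \Tan(a)$ show that
\begin{align} \label{eq:K-tangent}
v \in \Tan(a) \qquad \text{whenever } (a,v) \in K \text{ and } \dim\Tan(a) = k.
\end{align}

\emph{Step 3: nearly tangent vectors stay nearly tangent.} An ergodic measure of $\pi|_K$ projects to an ergodic measure on $Z$. By~\eqref{eq:K-tangent}, it is therefore concentrated on pairs $(a,v)$ with $a$ regular and $v \in \Tan(a)$. Apply (E1) to $f_n(a,v) := -\log\norm{\Phi(n,a)v}$. For each $\eps > 0$ we obtain
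\begin{align} \label{eq:K-growth}
\norm{\Phi(n,a)v} > \e^{-\eps n} \qquad \text{for all } (a,v) \in K \text{ and all } n \ge n(\eps).
\end{align}
Fix $\eps \in (0,-\Lambda)$. Fix $\ell$ consecutive integers $n \ge n(\eps)$ so large that $m(n+1) \le c_1\e^{-\eps n}$. For small $\eta$, the inequality in~\eqref{eq:K-growth} holds on $K_{\eta}$ for these finitely many $n$.

Let $(a,v) \in A_{\eta}$. Since $\pi(a,v) \in K_{\eta}$, these $n$ satisfy
\begin{align*}
\norm{\Phi(n+1,a)v} \ge c_1\e^{-\eps n} \ge m(n+1).
\end{align*}
For one of them $a_{n+1} \in O$, and then $\pi^{n+1}(a,v) \in A_{\eta}$ by~\eqref{eq:contraction}. So every $\pi$-orbit starting in $A_{\eta}$ returns to $A_{\eta}$, with gaps bounded independently of $\eta$. Together with~\eqref{eq:K-inv}, this gives a constant $C_2$ such that
\begin{align} \label{eq:stay}
\pi^n(A_{\eta}) \subset K_{C_2\eta} \qquad \text{for all } n \ge 1 \text{ and all small } \eta.
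\end{align}

\emph{Step 4: tangent spaces at every point.} Let $a \in Z$. Its $\alpha$-limit set contains a regular point, and hence a regular point $b \in O$. Choose $n_i \to \infty$ with $a_{-n_i} \to b$. By upper semicontinuity there are $\eta_i \to 0$ such that, for large $i$, we have $(a_{-n_i},v) \in A_{\eta_i}$ for all unit vectors $v \in \Tan(b)$.

The spaces $E^i := \Phi(n_i,a_{-n_i})\Tan(b)$ have dimension $k$. By~\eqref{eq:stay}, their unit vectors $v$ satisfy $(a,v) \in K_{C_2\eta_i}$. By relative compactness, orthonormal bases of the $E^i$ converge along a subsequence. The limit spans a $k$-dimensional space. Its unit vectors $v$ satisfy $(a,v) \in K$ and, by~\eqref{eq:K-small}, $|v|_a = 0$. Thus $\dim\Tan(a) = k$. With~\eqref{eq:K-tangent} we conclude that
\begin{align*}
K = \{ (a,v) : a \in Z, \ v \in \Tan(a), \ \norm{v} = 1 \}.
\end{align*}
Since $K$ is compact and the dimension is constant, $\Tan(a)$ depends continuously on $a \in Z$. It is invariant by~\eqref{eq:contraction}, and~\eqref{eq:K-growth} gives~\eqref{eq:split-T} for integer times.
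\smallskip

\emph{Step 5: the complement.} Let $v \perp \Tan(a)$ be a unit vector. Applying~\eqref{eq:thin} to $\Tan(a) \oplus \R v$, we see that $|v|_a = 1$. Hence $|v|_a = \dist(v,\Tan(a))$ for all $v \in X$. With respect to $\Tan \oplus \Tan^{\perp}$, write
\begin{align*}
\Phi(n,a) = \begin{pmatrix} \Phi_{11}(n,a) & \Phi_{12}(n,a) \\ 0 & \Phi_{22}(n,a) \end{pmatrix}.
\end{align*}
Then $\norm{\Phi_{22}(n,a)} \le m(n)$ by~\eqref{eq:contraction}, and $\norm{\Phi_{11}(n,a)^{-1}} \le C\e^{\eps n}$ by Step~4. So the series
\begin{align} \label{eq:graph}
H(a) := -\sum_{n=0}^{\infty} \Phi_{11}(n+1,a)^{-1} \, \Phi_{12}(1,a_n) \, \Phi_{22}(n,a)
\end{align}
converges uniformly on $Z$. It satisfies $\Phi_{11}(1,a)H(a) + \Phi_{12}(1,a) = H(a_1)\Phi_{22}(1,a)$. Its graph $F(a)$ is therefore a continuous complement of $\Tan(a)$ that is invariant for integer times, and $\norm{\Phi(n,a)v} \le Cm(n)\norm{v}$ on $F(a)$.

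Both estimates extend to real times because $\Phi$ is bounded on $[0,1] \times \Theta$. They identify $F(a)$ with the set of vectors whose orbits decay exponentially. Hence $F$ is invariant for all $t \ge 0$.
\end{proof}

Some bound on the dimension is needed. Any flow on a closed manifold of dimension $k+1$ can be extended so that the manifold attracts exponentially, and then the extended system has linear gain.

For the last result, suppose that the velocity $V(a) := \frac{\mathrm{d}}{\mathrm{d}t} a_t |_{t=0}$ exists and is continuous on $\Theta$. By~\eqref{eq:expansion}, $\Phi(t,a)V(a) = V(a_t)$. A compact invariant set $Z$ on which $V \ne 0$ is \emph{uniformly hyperbolic} if there is a continuous invariant splitting $X = E^u(a) \oplus \R V(a) \oplus E^s(a)$ over $Z$ in which $E^u$ is finite-dimensional and uniformly exponentially expanded and $E^s$ is uniformly exponentially contracted.

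\begin{cor} \label{cor:hyp}
Assume Condition~\ref{cond:sys}, and suppose that $V$ exists and is continuous and that $\dim_H\Theta < k+1$. Let $Z \subset \Theta$ be a compact invariant set on which $V \ne 0$ and every ergodic measure has at least $k-1$ positive exponents. If the system has linear gain, then $Z$ is uniformly hyperbolic. The converse holds if $Z = \Theta$ is Lyapunov stable and $S_0(1,\cdot)$ is $C^1$ near $\Theta$.
\end{cor}

\begin{proof}
The vector $V(a)$ has exponent $0$, so Theorem~\ref{thm:rigid} applies. Put $E^s := F$. We have $V(a) \in \Tan(a)$, since $|V(a)|_a \le m(t)\norm{V(a_{-t})} \to 0$. On the continuous bundle $\Tan/\R V$, of dimension $k-1$, all exponents of all ergodic measures are positive. Applying (E1) to the logarithms of the norms of the inverse cocycle, we see that this bundle is uniformly expanded. A series like~\eqref{eq:graph} for the inverse of $\Phi|_{\Tan}$ gives a continuous complement $E^u$ of $\R V$ in $\Tan$. It consists of the vectors that decay exponentially in backward time, so it is invariant.

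Conversely, let $\Theta$ be uniformly hyperbolic and Lyapunov stable. By the unstable manifold theorem~\cite{He}, through each $a \in \Theta$ there is a $C^1$ disc tangent to $E^u(a)$ whose points have backward orbits approaching $\Theta$. By stability, this disc lies in $\Theta$. So every normal at $a$ is orthogonal to $E^u(a) \oplus \R V(a)$. Then $m(t) \le C\sup_a \norm{\Phi(t,a)|_{E^s(a)}}$, and $\Lambda < 0$.
\end{proof}

For instance, take $k = 2$ and let $Z$ consist of a hyperbolic periodic orbit of saddle type and one of its homoclinic orbits. The corollary shows that an attractor of dimension less than $3$ has no linear gain if it contains a non-transversal homoclinic orbit of this kind.

Geometric Lorenz attractors~\cite{AP} have no linear gain either, as Theorem~\ref{thm:principle} shows directly. Such an attractor has a continuous invariant splitting $\R^3 = E^s \oplus E^{cu}$, where $E^{cu}$ contains $V$ and area in $E^{cu}$ grows exponentially. Its cross-section is foliated by stable curves, and an outermost one of them meets $\Theta$, at a point $a$ say. This gives a unit normal $\nu$ at $a$ that is orthogonal to the plane $E^s(a) \oplus \R V(a)$. Then $\nu(t) := (\Phi(t,a)^*)^{-1}\nu$ is a normal at $a_t$, orthogonal to the corresponding plane there. For $v \in E^{cu}(a) \setminus \R V(a)$, the distance of $\Phi(t,a)v$ from that plane grows exponentially, because $V$ is bounded. Since $\scp{\nu(t)}{\Phi(t,a)v}$ is constant, $\nu(t)$ decays exponentially. As $m(t) \ge 1/\norm{\nu(t)}$, we get $\Lambda > 0$.
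\smallskip

Two questions are not settled here. The constants $\Lambda$ and $G(B)$ are optimal only in the limit of small signals, and we have not determined the best constants in the global estimate~\eqref{eq:global}. Also, when $\Lambda \ge 0$ our results exclude a linear gain, but they do not identify the optimal nonlinear one.

\end{document}
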